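# Painlevé-Kuratowski Convergence of Solution Sets for Strong Vector Quasi-Equilibrium Problems with Domination Structure: a Corrected Criterion with a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the convergence theorem of Bantaojai and Wangkeeree for generalized strong vector quasi-equilibrium problems, with one necessary correction. For problems on compact sets with a closed domination structure and continuously convergent data, we prove the upper convergence of the solution sets. If the cones have a continuous interior selection, then lower convergence holds exactly when the gap hypothesis $(H_g)$ holds and every solution is a limit of feasible approximate solutions. No continuity of the gap functions is used. The published claim that $(H_g)$ alone suffices is false. We prove it under five further conditions, and examples show that none of them can be omitted.

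**Keywords:** strong vector quasi-equilibrium problem; domination structure; Painlevé-Kuratowski convergence; continuous convergence; gap function

**2020 Mathematics Subject Classification:** 49J45; 49J53; 90C31

## 1 Introduction

Vector equilibrium problems give a common form to vector optimization problems, vector variational inequalities and related models. A basic stability question is whether their solution sets converge when the data do.

In [10], Lignola and Morgan studied the convergence of solutions of quasi-variational inequalities. In [6], Fang, Li and Teo proved upper convergence for set-valued weak vector variational inequalities, and obtained lower convergence from a hypothesis on gap functions. Hypotheses of this kind go back to Zhao [14] and Kien [9], and Zhong and Huang [15] studied their necessity for parametric problems. In [1], Anh et al. used gap functions to study necessary and sufficient conditions for sequences of vector quasi-equilibrium problems.

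In [2], Bantaojai and Wangkeeree considered the strong problem with a domination structure. Their main result, Corollary 4.11, combines their Theorems 3.1 and 4.9. Under convergence and continuity assumptions on the data, it consists of three assertions:

- **(A)** the solution sets are upper convergent;
- **(B)** their lower convergence implies the gap hypothesis $(H_g)$;
- **(C)** $(H_g)$ implies their lower convergence.

The argument there passes through the compactness of the solution sets, the attainment of extrema, the zeros and the continuity of the gap functions, and a comparison of the perturbed and limiting gap functions.

We prove (A) and (B) under weaker assumptions and without these steps. The proof of (A) is the usual passage to the limit, as in [2], reduced to one chain of inclusions. The main simplification is that *(B) follows from (A)*: a point with a small gap is an exact solution after a small translation of the objective, and vanishing translations preserve the assumptions of (A). Viewing approximate solutions as exact solutions of nearby problems is a familiar idea in well-posedness theory [5].

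*Assertion (C) is false as stated* (Example 4.3), so we cannot prove it in that form. We identify exactly the missing condition (Theorem 4.1) and verify it under five further assumptions (Theorem 4.2). The use of approximate solutions to recover lower convergence is known; see Lignola and Morgan [11] and Feinstein [7].

Section 2 states the problems and fixes notation. Section 3 treats upper convergence. Section 4 treats lower convergence and contains the examples.

## 2 Preliminaries

Let $X,Y,Z$ be real metric linear spaces. We take the metric $d$ of $X$ to be translation invariant, since every metrizable topological vector space has such a compatible metric [13, Theorem 1.24]. Let $A\subset X$ and $E\subset Y$ be nonempty compact sets. Let $P:A\to2^Z$ be a domination structure, that is, each $P(x)\ne Z$ is a closed convex cone with apex $0$.

For $K:A\to2^A$, $T:A\to2^E$ and $f:E\times A\times A\to2^Z$, the problem is

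$$
\text{(GSVQEP)}\quad
\begin{cases}
\text{find } x\in K(x)\text{ such that every } y\in K(x)\\
\text{admits } t\in T(x)\text{ with } f(t,x,y)\subset P(x).
\end{cases}
$$

Its solution set is $S=S(T,K,f)$. For perturbed data $T_n,K_n,f_n$ of the same type, with the same $P$, we write $S_n=S(T_n,K_n,f_n)$.

**Definition 2.1** ([12]). Let $C_n$ be subsets of a metric space. The set $\limsup_n C_n$ consists of the limits of sequences $c_k\in C_{n_k}$ with $n_1<n_2<\cdots$. The set $\liminf_n C_n$ consists of the limits of sequences with $c_n\in C_n$ for all large $n$; equivalently, of the points whose distance to $C_n$ tends to $0$.

The inclusions $\limsup_nC_n\subset C$ and $C\subset\liminf_nC_n$ are called *upper* and *lower convergence* to $C$. Together they define *Painlevé-Kuratowski convergence*.

**Definition 2.2** ([12]). Set-valued mappings $G_n$ *outer converge continuously* to $G$ if $\limsup_nG_n(u_n)\subset G(u)$ whenever $u_n\to u$. They *inner converge continuously* to $G$ if $G(u)\subset\liminf_nG_n(u_n)$ whenever $u_n\to u$. They *converge continuously* if both hold.

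Both properties pass to subsequences: put $u_n=u$ at the omitted indices.

**Definition 2.3** ([3, 8]). Let $e:A\to Z$ satisfy $e(x)\in\operatorname{int}P(x)$ for all $x$. The *nonlinear scalarization function* is
$$\xi_e(x,z)=\inf\{r\in\mathbb R: z\in re(x)-P(x)\}.$$

We use only the implications
$$
\xi_e(x,-v)<r\ \Longrightarrow\ v+re(x)\in P(x)\ \Longrightarrow\ \xi_e(x,-v)\le r. \tag{2.1}
$$
The first holds because $P(x)+se(x)\subset P(x)$ for $s\ge0$. The second is immediate from the definition.

## 3 Main Results

The following theorem is assertion (A). It needs only the inner half of the convergence of $f_n$ assumed in [2, Theorem 3.1].

**Theorem 3.1.** *Suppose that*

- *(i) $K_n$ converges continuously to $K$;*
- *(ii) $T_n$ outer converges continuously to $T$;*
- *(iii) $f_n$ inner converges continuously to $f$;*
- *(iv) $P$ has a closed graph.*

*Then $\limsup_nS_n\subset S$.*

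*Proof.* Let $x_n\in S_n$ and $x_n\to x$ along a subsequence. Since $x_n\in K_n(x_n)$, (i) gives $x\in K(x)$.

Fix $y\in K(x)$. By (i), choose $y_n\in K_n(x_n)$ with $y_n\to y$. Since $x_n\in S_n$, there is $t_n\in T_n(x_n)$ with $f_n(t_n,x_n,y_n)\subset P(x_n)$. By the compactness of $E$ and (ii), $t_n\to t\in T(x)$ along a further subsequence. Along it, (iii) and (iv) give
$$
f(t,x,y)\subset\liminf_n f_n(t_n,x_n,y_n)\subset\liminf_nP(x_n)\subset P(x).
$$
Hence $x\in S$. ∎

## 4 Painlevé-Kuratowski lower convergence of the solution sets

Throughout this section, $e$ is a continuous selection of $\operatorname{int}P(\cdot)$, as in [2, Lemma 2.4]. Put $\tilde K_n=\{x\in A:x\in K_n(x)\}$ and
$$
g_n(x)=-\inf_{t\in T_n(x)}\ \sup_{y\in K_n(x)}\ \sup_{v\in f_n(t,x,y)}\xi_e(x,-v),\qquad x\in\tilde K_n.
$$
Define $\tilde K$ and $g$ in the same way from $T,K,f$. These are the gap functions of [2], except that we allow infinite values and unattained extrema. The gap hypothesis of [2] is the following.

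> $(H_g)$ For every open neighborhood $U$ of $0$ in $X$ there is $\varepsilon>0$ such that, for all large $n$, we have $g_n\le-\varepsilon$ on $\tilde K_n\setminus(S_n+U)$.

For $\varepsilon>0$, define the set of feasible approximate solutions
$$
S_n^\varepsilon=S_n\cup\{x\in\tilde K_n:g_n(x)>-\varepsilon\}.
$$
By contraposition, the inequality in $(H_g)$ says exactly that
$$
S_n^\varepsilon\subset S_n+U. \tag{4.1}
$$
Moreover, each approximate solution is an exact solution once a constant vector is added to $f_n$:
$$
x\in S_n^\varepsilon,\quad z=\varepsilon e(x)\quad\Longrightarrow\quad x\in S(T_n,K_n,f_n+z). \tag{4.2}
$$
For $x\in S_n$ this follows from $P(x)+z\subset P(x)$. For $g_n(x)>-\varepsilon$ it follows from the first implication in (2.1).

**Theorem 4.1.** *Assume (i)–(iv). Then $S\subset\liminf_nS_n$ if and only if $(H_g)$ holds and*
$$
S\subset\liminf_nS_n^\varepsilon\quad\text{for every }\varepsilon>0. \tag{R}
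$$

*Proof.* Suppose that $S\subset\liminf_nS_n$. Then (R) holds, since $S_n\subset S_n^\varepsilon$. If $(H_g)$ fails for some $U$, then by (4.1) there are indices $n_1<n_2<\cdots$ and points
$$
x_k\in S_{n_k}^{1/k}\setminus(S_{n_k}+U).
$$
As $A$ is compact, we may assume that $x_k\to x$. Then $z_k=e(x_k)/k\to0$, so $f_{n_k}+z_k$ inner converges continuously to $f$. By (4.2), $x_k\in S(T_{n_k},K_{n_k},f_{n_k}+z_k)$, and Theorem 3.1 gives $x\in S$. Hence there are $s_n\in S_n$ with $s_n\to x$. Thus $x_k-s_{n_k}\in U$ for large $k$, contrary to the choice of $x_k$.

Conversely, assume $(H_g)$ and (R). Let $x\in S$ and $r>0$, and take the $\varepsilon$ given by $(H_g)$ for the open ball $U$ of radius $r$. By (4.1) and (R),
$$
\limsup_n d(x,S_n)\le\limsup_n d(x,S_n^\varepsilon)+r=r.
$$
Since $r$ is arbitrary, $x\in\liminf_nS_n$. ∎

This proves (B), and shows that (R) is exactly what must be added to $(H_g)$ in (C). We next verify (R) under explicit assumptions. The argument is the standard one behind Berge's maximum theorem; see [4] for sequential versions of that theorem.

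**Theorem 4.2.** *Let $K_n$ and $f_n$ outer converge continuously to $K$ and $f$. Suppose that*

- *(a) $S\subset\liminf_n\tilde K_n$;*
- *(b) $T_n$ inner converges continuously to $T$;*
- *(c) $\{(x,z):z\in\operatorname{int}P(x)\}$ is open in $A\times Z$;*
- *(d) every sequence $v_k\in f_{n_k}(E\times A\times A)$ with $n_1<n_2<\cdots$ has a convergent subsequence;*
- *(e) for each $x\in S$, a single $t\in T(x)$ satisfies $f(t,x,y)\subset P(x)$ for all $y\in K(x)$.*

*Then (R) holds.*

*Proof.* Let $x\in S$ and $\varepsilon>0$, and take $t$ as in (e). By (a) and (b), choose $x_n\in\tilde K_n$ and $t_n\in T_n(x_n)$ with $x_n\to x$ and $t_n\to t$.

Suppose that $g_n(x_n)<-\varepsilon$ for infinitely many $n$. For these $n$, (2.1) gives $y_n\in K_n(x_n)$ and $v_n\in f_n(t_n,x_n,y_n)$ with
$$
v_n+\varepsilon e(x_n)\notin P(x_n). \tag{4.3}
$$
By the compactness of $A$, (d) and outer convergence, along a subsequence we have $y_n\to y\in K(x)$ and $v_n\to v\in f(t,x,y)\subset P(x)$. Then $v+\varepsilon e(x)\in\operatorname{int}P(x)$, which contradicts (4.3) by (c). Hence $x_n\in S_n^{2\varepsilon}$ for large $n$, and (R) follows. ∎

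Under (i)–(iv), each of these conditions is automatic in a familiar case:

- (a) holds if $K_n(x)$ does not depend on $x$;
- (b) and (e) hold if $T$ and $T_n$ are single-valued;
- (c) holds if $P$ is constant;
- (d) holds if $f$ and $f_n$ are single-valued.

The next examples refute (C). In each of them, (i)–(iv) hold, $f_n$ converges continuously to $f$, $A$ is convex, and all solution sets are nonempty. The mappings $K,K_n,T,T_n,f,f_n$ are continuous with nonempty compact values and compact ranges, and $g$ is continuous on $\tilde K$. Thus all assumptions of [2, Theorem 4.9 and Corollary 4.11] are met.

**Example 4.3** (Assumption (a) cannot be omitted). Let $X=Y=Z=\mathbb R$, $A=E=[0,1]$, $P\equiv[0,\infty)$, $e\equiv1$, $T=T_n\equiv E$ and $f=f_n\equiv\{0\}$. Put
$$
K(x)=\{x\},\qquad K_n(x)=\Big\{\frac{n}{n+1}\,x\Big\}.
$$
Then $S=\tilde K=[0,1]$, $g=0$ and $S_n=\tilde K_n=\{0\}$. Conditions (b)–(e) hold. So does $(H_g)$, because $\tilde K_n\setminus(S_n+U)$ is empty. Nevertheless, $S\not\subset\liminf_nS_n=\{0\}$.

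**Example 4.4** (Assumptions (b)–(e) cannot be omitted). Let $X=Y=\mathbb R$, $Z=\mathbb R^2$, $A=E=[0,1]$ and $e\equiv(1,1)$. Start from the data
$$
P\equiv\mathbb R^2_+,\qquad K=K_n=T=T_n\equiv[0,1],\qquad f=f_n=\{(y-x,0)\},
$$
for which $\xi_e(x,-v)=\max\{-v_1,-v_2\}$. Each row below changes only the data shown, and violates exactly one of (a)–(e).

| Fails | Changed data | $S$ | $g(x)$ | $g_n(x)$ |
|---|---|---|---|---|
| (b) | $T_n\equiv\{1\}$, $f=f_n=\{(t(y-x),0)\}$ | $[0,1]$ | $0$ | $-x$ |
| (c) | $K\equiv\{0,1\}$, $K_n\equiv\{0,\frac n{n+1}\}$, $P(1)=\mathbb R\times\mathbb R_+$ | $\{0,1\}$ | $0$ | $-x$ |
| (d) | $f=\{(0,0)\}$, $f_n=\{(0,0),(y-x,n)\}$ | $[0,1]$ | $0$ | $-x$ |
| (e) | $f=\{(-x\lvert t-y\rvert,0)\}$, $f_n=f-(\frac xn,0)$ | $[0,1]$ | $-\frac x2$ | $-\frac x2-\frac xn$ |

To check $S$, take $t=0$ in row (b) and $t=y$ in row (e). In every row, $S_n=\{0\}$ and $g_n(x)\le-x/2$ on $\tilde K_n$. Hence $(H_g)$ holds, with $\varepsilon=r/2$ when $(-r,r)\subset U$. Since $1\in S$, lower convergence fails.

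**Remark 4.5.** The proof of (C) in [2, Theorem 4.9] applies $(H_g)$ to points that are not shown to lie in $\tilde K_n$. It then uses [2, Lemma 4.5], which is stated without proof, and the inequality $g\ge0$ on $S$. Where these steps are valid, they give points $x_n\in\tilde K_n$ tending to a prescribed solution with $\liminf_ng_n(x_n)\ge0$. This implies (R), so Theorem 4.1 covers those cases.

**Remark 4.6.** The statements of [2, Theorems 4.9 and 4.10] do not repeat the convergence assumptions on the data. We read them with those assumptions, as in [2, Corollary 4.11], because (B) is false otherwise. To see this, modify Example 4.3 by taking $K=K_n\equiv[0,1]$, $f=\{y-x\}$ and $f_n=\{(y-x)/n\}$. Then $S=S_n=\{0\}$, but $g_n(x)=-x/n$, so $(H_g)$ fails.

**Remark 4.7.** In (GSVQEP) the point $t$ may depend on $y$, whereas several proofs in [2] use one $t$ for all $y$. Our theorems also hold if the problems are defined in that second way. In the proof of Theorem 3.1, choose $t_n$ and its convergent subsequence before fixing $y$. Implication (4.2) and the proofs of Theorems 4.1 and 4.2 are unchanged, and (e) becomes automatic. Example 4.3 refutes (C) under either definition.

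Theorems 3.1, 4.1 and 4.2 together give the corrected form of [2, Corollary 4.11].

**Corollary 4.8.** *Assume (i)–(iv), and let $e$ be a continuous selection of $\operatorname{int}P(\cdot)$. Then $S_n$ is Painlevé-Kuratowski convergent to $S$ if and only if $(H_g)$ and (R) hold. If, in addition, $f_n$ converges continuously to $f$ and (a)–(e) hold, then this convergence is equivalent to $(H_g)$ alone.*
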